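# Long trajectories of the inexact proximal gradient algorithm with extrapolation for a class of Gaussian quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jia, Wu and Dong proved that bounded trajectories of their inexact proximal gradient algorithm with extrapolation have finite length on semi-algebraic problems. We ask whether this length is polynomial in the dimension for the random matrix of their experiment. Let $A=D+D^T$, where $D$ has independent standard Gaussian entries, and minimize $\frac12x^TAx-b^Tx+\lambda\|x\|_1$ over $[0,1]^n$. Fix $\kappa\in(0,1]$, put $a=\kappa^2/800$, and assume that $1\le\lambda\le n^a$ and that $b$ is a fixed vector with $\|b\|_\infty\le(1-\kappa)\lambda$. We prove that, with probability tending to one, there are starting points from which the algorithm, run without its stopping test, travels a distance greater than $\exp(n^a)$. This holds for exact steps and for every inexact implementation that is continuous in the starting point, under a quantitative form of the usual parameter conditions. The starting points depend on $A$. The main tool is an embedding theorem: any prescribed quadratic function of a small power of $n$ variables appears, after scaling and up to an exponentially small error, as a Schur complement of the random problem.

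**Keywords:** Proximal gradient algorithm; Finite length; Random quadratic program; Gaussian orthogonal ensemble; Schur complement

## 1 Introduction

We study the nonconvex problem

$$\min_{x\in\Omega}\ \tfrac12x^TAx-b^Tx+\lambda\|x\|_1,\qquad \Omega=[0,1]^n, \tag{1}$$

where $A=D+D^T$ and $D$ has independent standard Gaussian entries. Jia, Wu and Dong [1] used (1), with $\lambda=1$ and a standard Gaussian $b$, to test a proximal gradient algorithm that combines extrapolation with a relative error criterion. Following the Kurdyka–Łojasiewicz approach of [2], they proved that the iterates satisfy

$$\operatorname{len}(\{x^k\}):=\sum_{k\ge0}\|x^{k+1}-x^k\|<+\infty .$$

For exact steps, linear convergence on quadratic programs is due to Wen, Chen and Pong [3]. Neither result says how the length depends on $n$.

Quantitative length bounds are available under convexity or a Polyak–Łojasiewicz condition. For example, gradient descent on a convex quadratic travels at most $O(\sqrt n)$ times its initial distance to the solution set [4]. Specially constructed nonconvex problems behave much worse. Gradient descent can need exponential time [5], and finding a stationary point of a quadratic function on a box is CLS-complete [6].

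Randomness often removes such behavior. Angel, Bubeck, Peres and Wei [7] treated local max-cut on the complete graph, a discrete relative of (1). For independent weights with bounded densities, they proved that with high probability every improving sequence of single flips, from every starting vertex, has polynomial length. Michel and Scott [8] obtained superpolynomial sequences with random weights, but they use a specially designed sparse graph and moves of up to three vertices.

This leads to the following question. *For the Gaussian matrix in (1), is the length of the trajectory polynomial in $n$ for every starting point?* Ill-conditioning alone does not answer it, because a tiny eigenvalue makes the motion slow without making it long. In a box, a long trajectory has to turn around a very large number of times.

We show that the answer is no when $\|b\|_\infty\le(1-\kappa)\lambda$ and $1\le\lambda\le n^a$, where $a=\kappa^2/800$. With the stopping test removed and parameters satisfying (4) below, every continuous implementation has trajectories longer than $\exp(n^a)$ with high probability (Theorem 3.5). The result covers $\lambda=1$ with $b=0$. It also covers a standard Gaussian $b$ when $\lambda$ is in this range and exceeds $\sqrt{2\log n}$ by a fixed factor. It does not cover $\lambda=1$ together with a standard Gaussian $b$. To our knowledge, it is the first superpolynomial lower bound on the length of gradient trajectories for a centered Gaussian Hessian with no designed part.

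The proof has three ingredients.

- We construct a quadratic function with an exponentially long valley. It iterates a tent map, as in [9], and encodes each kink by complementary variables, in the spirit of the gates in [6].
- We find this function inside the random problem (Theorem 3.4). The idea of fine-tuning random data by selecting a subset comes from subset sum theory [10] and is used in [8]. Here a whole Schur complement, which is nonlinear in the subset, must be tuned while feasibility and all multiplier signs are maintained. We use a planted second moment argument, as in [11]. Earlier work on Gaussian principal submatrices, such as [12, 13], concerns their extreme eigenvalues.
- The valley is unstable in some transverse directions. A shooting argument of Ważewski type [14] gives a trajectory that stays in it.

Section 2 collects notation and Gaussian estimates. Section 3 states the algorithm and proves the main results. Section 4 applies them to the test problem of [1], and Section 5 concludes.

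## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Id}$ for the identity matrix. Index sets used as subscripts select subvectors and submatrices. The normal cone of $\Omega$ at $x$ is $\mathcal N(x)$, and $P_\Omega$ is the projection onto $\Omega$. On $\Omega$, the objective of (1) equals

$$F(x)=\tfrac12x^TAx+c^Tx,\qquad c=\lambda\mathbf 1-b .$$

The residual $\operatorname{res}(x)=\|x-P_\Omega(x-\nabla F(x))\|$ vanishes exactly at the stationary points. It is $(2+\|A\|)$-Lipschitz, and it is at most $\operatorname{dist}(0,\nabla F(x)+\mathcal N(x))$.

Throughout Sections 2 and 3, $\kappa\in(0,1]$ is fixed, $\lambda$ and $b$ are deterministic, and

$$a=\frac{\kappa^2}{800},\qquad m=\lfloor n^{\kappa^2/144}\rfloor,\qquad 1\le\lambda\le n^a,\qquad \|b\|_\infty\le(1-\kappa)\lambda. \tag{2}$$

Thus $\kappa\lambda\le c_j\le2\lambda$ for all $j$. We always take $n$ sufficiently large. Implied constants and $o(1)$ terms depend only on $\kappa$.

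**Definition 2.1** $\mathrm{GOE}(k)$ is the law of $D+D^T$ in dimension $k$. Its density in the entries on and above the diagonal is $Z_k^{-1}\exp(-\|\cdot\|_F^2/8)$, where $Z_k=(8\pi)^{k/2}(4\pi)^{k(k-1)/4}$.

This law is invariant under orthogonal conjugation.

**Lemma 2.2** *Let $\Gamma\sim\mathrm{GOE}(k)$, and let $Y$ be a $k\times s$ standard Gaussian matrix with $s=o(k)$. With probability tending to one as $k\to\infty$, all singular values of $Y$ are $(1+o(1))\sqrt k$, and*

$$\|\Gamma\|\le4\sqrt k,\qquad\|\Gamma^{-1}\|\le k,\qquad|\det\Gamma|\ge k^{-1}(2k/e)^{k/2}.$$

The statements on $Y$ and $\|\Gamma\|$ are classical [15]. The inverse bound follows from $\mathbb P(\|\Gamma^{-1}\|\ge t\sqrt k)=O(1/t)$, proved in [16]. The determinant bound follows from $k!\ge(k/e)^k$ and the theorem in [17] that

$$\frac{\log|\det(\Gamma/\sqrt2)|-\frac12\log k!+\frac14\log k}{\sqrt{\log k}}$$

converges in law to a standard normal variable.

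**Lemma 2.3** *Let $\Gamma\sim\mathrm{GOE}(k)$, let $M$ be symmetric, and let $\Pi$ be an orthogonal projection. Suppose that $|J|=j$ and that $\Pi_{JJ}$ is invertible. Then $(M+\Pi\Gamma\Pi)_{JJ}$ has a density $\varphi$ relative to $\mathrm{GOE}(j)$, and*

$$\mathbb E_{\mathrm{GOE}(j)}\,\varphi^2\le(\det\Pi_{JJ})^{-(j+1)}\exp(\|M_{JJ}\|_F^2/4).$$

*Proof* In the Frobenius inner product, $\mathrm{GOE}(j)=N(0,4\,\mathrm{Id})$. The given matrix has law $N(M_{JJ},4\Sigma)$, where $\Sigma E=\Pi_{JJ}E\Pi_{JJ}$. We have $0\prec\Sigma\preceq\mathrm{Id}$ and $\det\Sigma=(\det\Pi_{JJ})^{j+1}$. Its density is therefore at most $(\det\Sigma)^{-1/2}$ times that of $N(M_{JJ},4\,\mathrm{Id})$. The likelihood ratio of the latter law has second moment $\exp(\|M_{JJ}\|_F^2/4)$. □

## 3 Algorithm and length analysis

### 3.1 The inexact proximal gradient algorithm with extrapolation

For problem (1), the method of [1] without its stopping test reads as follows.

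**Algorithm 1** Choose $x^{-1}=x^0\in\Omega$. For $k=0,1,\dots$:

*Step 1.* Choose $\beta_k\in[0,\bar\beta]$ and set $y^k=x^k+\beta_k(x^k-x^{k-1})$.

*Step 2.* Find $x^{k+1}\in\Omega$ and $d^{k+1}\in\mathcal N(x^{k+1})+L(x^{k+1}-y^k)+\nabla F(y^k)$ such that

$$|\langle d^{k+1},x^{k+1}-x^k\rangle|+\|d^{k+1}\|^2\le\sigma\|x^{k+1}-x^k\|^2. \tag{3}$$

The nonnegative parameters $L,l,\sigma,\bar\beta$ may depend on $A$. We assume

$$\|A\|\le L\le n,\qquad A\succeq-l\,\mathrm{Id},\qquad\frac L2-\sigma-\frac{L+l}2\bar\beta^2\ge\frac1n. \tag{4}$$

The analysis in [1] requires the last expression to be positive. The choice $L=\|A\|$ made there satisfies $L\le n$ with probability tending to one.

**Definition 3.1** A *continuous implementation* assigns a run of Algorithm 1 to each $x^0\in\Omega$ in such a way that every $x^k$ is a continuous function of $x^0$.

Exact steps ($d^{k+1}=0$) with prescribed $\beta_k$ form a continuous implementation.

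Put $\Delta_k=x^k-x^{k-1}$. For $t=k+\vartheta$ with $\vartheta\in[0,1]$, define

$$x(t)=x^k+\vartheta\Delta_{k+1},\qquad V(t)=\sum_{i=1}^k\|\Delta_i\|^2+\vartheta^2\|\Delta_{k+1}\|^2 .$$

The next lemma extends Lemmas 3.2 and 3.3 of [1] to this polygonal path.

**Lemma 3.2** *Under (4), every run satisfies, for $t\ge0$ and $k\ge1$,*

$$F(x(t))\le F(x^0)-V(t)/n, \tag{5}$$

$$\operatorname{dist}(0,\nabla F(x^k)+\mathcal N(x^k))\le5n\max\{\|\Delta_k\|,\|\Delta_{k-1}\|\}, \tag{6}$$

$$\operatorname{res}(x(t))\le\operatorname{res}(x^0)+7n\sqrt{V(t)}. \tag{7}$$

*Proof* Let $W=L\,\mathrm{Id}-A$, so that $0\preceq W\preceq(L+l)\mathrm{Id}$ and $\|W\|\le2n$. Testing the inclusion in Step 2 against $x^k\in\Omega$ and using (3) gives

$$\langle\nabla F(x^k),\Delta\rangle\le-(L-\sigma)\|\Delta\|^2+\beta_k\langle W\Delta_k,\Delta\rangle$$

for $\Delta=\Delta_{k+1}$. Since $\vartheta\ge\vartheta^2$, the same inequality holds for $\Delta=\vartheta\Delta_{k+1}$. Hence

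$$\begin{aligned}F(x^k+\Delta)-F(x^k)&\le-(\tfrac L2-\sigma)\|\Delta\|^2+\beta_k\langle W\Delta_k,\Delta\rangle-\tfrac12\langle W\Delta,\Delta\rangle\\&\le-(\tfrac L2-\sigma)\|\Delta\|^2+\tfrac{L+l}2\bar\beta^2\|\Delta_k\|^2 .\end{aligned}$$

Summation, with $\Delta_0=0$, gives (5).

Next, $d^k-W(x^k-y^{k-1})\in\nabla F(x^k)+\mathcal N(x^k)$. Together with $\|d^k\|\le\sqrt\sigma\|\Delta_k\|$, $\sigma\le n$ and $\bar\beta\le1$, this gives (6). Finally, (7) follows from (6) and the $2n$-Lipschitz continuity of the residual. □

### 3.2 A quadratic function with a long valley

Let $N\ge2$ be even and put $s=2N+2$. For $v=(p_0,q_0,\dots,p_N,q_N)\in\mathbb R^s_+$ and $1\le j\le N$, define

$$u_0=p_0-q_0,\quad r_0=p_0+q_0-1,\quad u_j=1-\tfrac74(p_j+q_j),\quad r_j=p_j-q_j-u_{j-1},$$

$$\Phi(v)=\frac12\sum_{j=0}^Nr_j^2+\sum_{j=1}^Np_jq_j .$$

Then $\Phi\ge0$ on $\mathbb R^s_+$. The entries of $\nabla^2\Phi$ and $\nabla\Phi(0)$ are bounded by an absolute constant.

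Define $v^\circ$ by setting $(p_0,q_0)=(1,0)$ and taking $p_j$ and $q_j$ successively to be the positive and negative parts of $u_{j-1}$. Then $\Phi(v^\circ)=0$, so $v^\circ$ minimizes $\Phi$ over $\mathbb R_+^s$.

**Lemma 3.3** *Let $\mathcal V=\{v\in\mathbb R^s_+:\Phi(v)\le10^{-4}\}$.*

*(i) $\mathcal V\subset[0,2]^s$.*

*(ii) Every continuous path in $\mathcal V$ from $v^\circ$ to $\{u_0\le-\frac12\}$ has length at least $2^{N/2}/3$.*

*(iii) Let $\varepsilon>0$ and $\Psi=\Phi+\varepsilon p_0$. Suppose that $v,g\in\mathbb R^s_+$ satisfy $\langle v,g\rangle=0$ and $\|g-\nabla\Psi(v)\|_\infty\le2^{-s}\varepsilon$. Then $p_0=0$.*

*Proof* Let $\mathcal T(u)=1-\frac74|u|$. On $\mathcal V$ we have $|r_j|\le\sqrt2/100$ for all $j$, and $\min\{p_j,q_j\}\le1/100$ for $j\ge1$. Since $p_j+q_j=|p_j-q_j|+2\min\{p_j,q_j\}$, it follows that

$$|u_j-\mathcal T(u_{j-1})|\le0.06\qquad(1\le j\le N). \tag{8}$$

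(i) We have $|u_0|\le p_0+q_0\le1.02$. If $|u_{j-1}|\le1.02$, then (8) gives $u_j\ge-1$, while $u_j\le1$ by definition. By induction, $p_j+q_j\le8/7$ for all $j\ge1$.

(ii) By (8), $|u_{j+2}-\mathcal T^2(u_j)|<\frac14$. Moreover, $\mathcal T^2(\pm\frac12)=\frac{25}{32}$ and $\mathcal T^2(0)=-\frac34$.

Call a parameter interval a *passage* of $u_j$ if $u_j$ takes the values $\frac12$ and $-\frac12$ at its ends, in either order. On such an interval, $u_{j+2}>\frac12$ at both ends, and $u_{j+2}<-\frac12$ at a zero of $u_j$. Each passage of $u_j$ therefore contains two disjoint passages of $u_{j+2}$.

The path has a passage of $u_0$, so it has $2^{N/2}$ disjoint passages of $u_N$. Each has length at least $4/(7\sqrt2)>1/3$.

(iii) Put $r_{N+1}=0$ and $\chi=2^{-s}\varepsilon$. For $j\ge1$,

$$\partial_{p_j}\Psi=r_j+q_j+\tfrac74r_{j+1},\qquad\partial_{q_j}\Psi=-r_j+p_j+\tfrac74r_{j+1}.$$

If $p_j>0$, then $g_{p_j}=0$ gives $r_j\le2|r_{j+1}|+\chi$. If $p_j=0$, then $g_{q_j}\ge0$ gives the same bound. Exchanging the roles of $p_j$ and $q_j$ bounds $-r_j$ in the same way. Thus $|r_1|\le(2^N-1)\chi$.

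Since $\partial_{p_0}\Psi-\partial_{q_0}\Psi=\varepsilon-2r_1$, we obtain

$$g_{p_0}\ge g_{p_0}-g_{q_0}\ge\varepsilon-2^{N+1}\chi>0 .$$

Complementarity gives $p_0=0$. □

### 3.3 Embedding a prescribed quadratic function

For disjoint index sets $S$ and $I$ with $A_{II}$ invertible, put

$$z=-A_{II}^{-1}c_I,\qquad X=-A_{II}^{-1}A_{IS},\qquad Q=A_{SS}+A_{SI}X,\qquad h=c_S+A_{SI}z. \tag{9}$$

Set the coordinates outside $S\cup I$ to zero. Then $F$ is stationary in $x_I$ exactly when $x_I=z+Xx_S$. At these points, $F$ equals $\frac12x_S^TQx_S+h^Tx_S$ plus a constant.

**Theorem 3.4** (Embedding) *Assume (2) and let $A\sim\mathrm{GOE}(n)$. Let $1\le s\le m^{1/5}$. Fix a symmetric $Q^*\in\mathbb R^{s\times s}$ and $h^*\in\mathbb R^s$, with entries in $[-1/n,1/n]$. With probability $1-o(1)$, there are an ordered set $S$ of size $s$ and a disjoint set $I$ of size $m$ such that:*

*(i) $A_{II}$ is invertible, $\|A_{II}^{-1}\|\le n$ and $\|X\|\le n$;*

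*(ii) $1/n\le z_i\le1/2$ for all $i\in I$;*

*(iii) all entries of $Q-Q^*$ and $h-h^*$ have absolute value at most $\delta:=n^{-s}$;*

*(iv) $c_j+A_{jI}z\ge1/n$ for all $j\notin S\cup I$.*

*Proof* For each candidate pair $(S,I)$, we construct a law under which (i)–(iii) hold. We then show that the average of the corresponding likelihood ratios is positive with high probability.

*Step 1: a pool of indices.* Choose $\rho>0$ so that the weights $\omega_j=\exp(-c_j^2/(8\rho^2))$ satisfy $\sum_j\omega_j^{3/2}=1$. Then $\min_j\omega_j\le n^{-2/3}\le\max_j\omega_j$. Since $\kappa\lambda\le c_j\le2\lambda$, we get $\rho=\Theta(\lambda/\sqrt{\log n})$ and $\max_j\omega_j\le n^{-\kappa^2/6}$. Consequently,

$$\sum_j\omega_j\ge n^{\kappa^2/12}\ge m^{12},\qquad\sum_j\omega_j^{7/4}=o(1). \tag{10}$$

Cover $[\kappa\lambda,2\lambda]$ by $O(m^4)$ intervals $[\bar c,(1+m^{-4})\bar c]$ with $\bar c\in[\kappa\lambda,2\lambda]$. For one of them, the set $\mathcal P$ of indices $j$ with $c_j$ in that interval has total weight at least $m^7$. With $\theta=\bar c/\rho$, we have

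$$|\mathcal P|\ge m^7e^{\theta^2/8},\qquad\theta^2=\Theta(\log n). \tag{11}$$

A *candidate* $K$ is an ordered list of $s+m$ distinct elements of $\mathcal P$. Its first $s$ elements form $S$, and the others form $I$.

*Step 2: the planted law.* Fix a candidate. Let $\iota=m^{-1/2}\mathbf 1_I$, and let $H$ be the orthogonal complement of $\iota$ in $\mathbb R^I$. Fix an orthonormal basis of $H$, and put $m'=m-1$. Decompose vectors of $\mathbb R^K$ as $x=x_0\iota+x_\perp$, where $x_\perp=(x_S,x_H)$.

The matrix $A_{KK}$ is determined by $w=A_{KK}\iota$ and by its compression $G$ to $\mathbb R^S\oplus H$. Under the Gaussian law, the following variables are independent:

$$w_I\sim N(0,2(\mathrm{Id}+\iota\iota^T)),\qquad w_S\sim N(0,2\,\mathrm{Id}),\qquad G\sim\mathrm{GOE}(s+m').$$

Define

$$\xi=-c_0/w_0,\qquad\gamma=c_\perp+\xi w_\perp,\qquad G'=G-w_\perp w_\perp^T/w_0 .$$

Among the random variables, $\xi$ and $\gamma_H$ depend only on $w_I$. Let $\mathcal E_I$ be the event $\|w_I+\theta\mathbf 1\|_\infty\le m^{-4}$.

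To define the planted law, sample the following independently:

- $w_I$ from its Gaussian law conditioned on $\mathcal E_I$;
- a standard Gaussian matrix $Y:\mathbb R^S\to H$;
- $\Gamma\sim\mathrm{GOE}(m')$;
- $(Q,h)$ uniformly among the pairs, with $Q$ symmetric, that satisfy (iii).

Put $B=\mathrm{Id}+YY^T$ and $C=B^{-1/2}\Gamma B^{-1/2}$. Then set

$$G^0=\begin{pmatrix}Y^TCY&-Y^TC\\-CY&C\end{pmatrix},\quad G'=G^0+\begin{pmatrix}Q&0\\0&0\end{pmatrix},\quad w_S=\frac{h-c_S-Y^T\gamma_H}{\xi}.$$

With $Q$ and $G^0$ extended by zero, the resulting matrix is

$$A_{KK}=ww^T/w_0+Q+G^0. \tag{12}$$

Write $y=x_H-Yx_S$. Completing the square gives

$$\begin{aligned}\tfrac12x^TA_{KK}x+c_K^Tx={}&\frac{w_0}2\Big(x_0-\xi+\frac{w_\perp^Tx_\perp}{w_0}\Big)^2+\tfrac12y^TCy+\gamma_H^Ty\\&+\tfrac12x_S^TQx_S+h^Tx_S+\text{const}.\end{aligned} \tag{13}$$

The sampled pair $(Q,h)$ is therefore the pair defined in (9).

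Call $Y$ *regular* if its singular values lie in $[\sqrt m/2,2\sqrt m]$ and its $m$ rows, in the original coordinates of $\mathbb R^I$, have squared norms at most $2m^{1/5}$. Call $\Gamma$ *regular* if it satisfies the three bounds of Lemma 2.2. By that lemma and a chi-square tail bound, both are regular with probability $1-o(1)$. Let $\nu_K$ be the planted law of $A_{KK}$ restricted to this event, without renormalization.

*Step 3: properties (i) and (ii) under $\nu_K$.* The definitions of $\mathcal P$ and $\mathcal E_I$ give

$$w_0=-(1+o(1))\theta\sqrt m,\qquad\|w_H\|\le m^{-7/2},\qquad\|c_H\|\le\bar c\,m^{-7/2}.$$

Hence $\xi=(1+o(1))\rho$, $\|\gamma_H\|\le2\bar c\,m^{-7/2}$ and $\|w\|_\infty\le2\theta$. Regularity gives $\|C^{-1}\|\le\|B\|\|\Gamma^{-1}\|\le5m^2$. From (13),

$$z=\Big(\xi+\frac{w_H^TC^{-1}\gamma_H}{w_0}\Big)\iota-C^{-1}\gamma_H,\qquad X=Y-\frac{\iota(w_S+Y^Tw_H)^T}{w_0}.$$

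Since $\|C^{-1}\gamma_H\|\le10\rho\theta m^{-3/2}$, we have, uniformly in $i\in I$,

$$z_i=(1+o(1))\rho/\sqrt m. \tag{14}$$

This proves (ii), because $1\le\lambda\le\sqrt m$. Also $\|X\|=O(\sqrt m)$. Finally, $A_{II}$ is congruent to $\operatorname{diag}(w_0,C)$ through a matrix within $o(1)$ of the identity. Thus $\|A_{II}^{-1}\|=O(m^2)$, and (i) follows.

*Step 4: the likelihood ratio.* We claim that $\nu_K$ has a density $\Lambda_K$ relative to $\mathrm{GOE}(s+m)$, with

$$\Lambda_K\le\exp\big(O(m^{3/5}\log n)\big)\frac{\mathbf 1_{\mathcal E_I}}{\mathbb P(\mathcal E_I)}. \tag{15}$$

The matrix $U=B^{-1/2}(-Y,\mathrm{Id})$ has orthonormal rows, and $G^0=U^T\Gamma U$. Thus $G^0$ and $\Gamma$ have the same operator and Frobenius norms. Given $Y$, the matrix $C$ has density

$$Z_{m'}^{-1}(\det B)^{(m'+1)/2}\exp(-\|G^0\|_F^2/8).$$

Fix $w_I$, and make three successive changes of variables:

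- $(C,Y,Q)\mapsto G'$ is injective for invertible $C$, with Jacobian $|\det C|^s=(|\det\Gamma|/\det B)^s$;
- $h\mapsto w_S$ has Jacobian $\xi^{-s}$;
- $(w_S,G')\mapsto(w_S,G)$ is a shear, with Jacobian one.

We also have $Z_{m'+s}=Z_{m'}Z_s(4\pi)^{m's/2}$. On its support, the conditional planted density of $(w_S,G)$ relative to the Gaussian law is therefore the product

$$\frac{Z_s\xi^s(4\pi)^{s/2}}{(2\delta)^{s(s+3)/2}}\cdot\exp\Big(\frac{\|w_S\|^2}4+\frac{\|G\|_F^2-\|G^0\|_F^2}8\Big)\cdot\frac{2^{m's/2}e^{-\|Y\|_F^2/2}(\det B)^{(m'+1)/2+s}}{|\det\Gamma|^s}.$$

The first factor is at most $\exp(O(s^3\log n))$.

For regular samples, $G-G^0=w_\perp w_\perp^T/w_0+Q$ has nuclear norm $O(s\theta/\sqrt m)$, while $\|G^0\|\le4\sqrt m$. The second factor is thus at most $\exp(O(s\log n))$.

For the third factor, apply the inequality

$$e^{-\mu/2}(1+\mu)^{m'/2}\le e^{1/2}(m'/e)^{m'/2}\qquad(\mu\ge0)$$

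to each eigenvalue $\mu$ of $Y^TY$. Using $1+\mu\le5m$ and the lower bound on $|\det\Gamma|$, we bound this factor by $(e^{1/2}m(5m)^{s+1/2})^s$. Since $s^3\le m^{3/5}$, (15) follows.

We take a version of $\Lambda_K$ that vanishes unless (i)–(iii) and (14) hold. From now on, expectations refer to $A\sim\mathrm{GOE}(n)$.

*Step 5: overlapping candidates.* Let $K,K'$ be candidates, and put $J=K\cap K'$ and $j=|J|$. If $j=0$, independence gives $\mathbb E\Lambda_K\Lambda_{K'}\le1$. We claim that, for $j\ge1$,

$$\mathbb E\Lambda_K\Lambda_{K'}\le(8m^4e^{\theta^2/8})^j. \tag{16}$$

Suppose first that $j\le m^{3/4}$. In the planted model, fix $w_I,Q,h$ and a regular $Y$, and leave $\Gamma$ unrestricted. By (12), $A_{KK}$ has the law of $M+\Pi\Gamma'\Pi$ with $\Gamma'\sim\mathrm{GOE}(s+m)$. Here $M=ww^T/w_0+Q$ and

$$\mathrm{Id}-\Pi=\iota\iota^T+\binom{\mathrm{Id}}Y(\mathrm{Id}+Y^TY)^{-1}\binom{\mathrm{Id}}Y^{T}.$$

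In the original coordinates, the entries of $M$ are $O(\theta/\sqrt m)$, and the diagonal entries of $\mathrm{Id}-\Pi$ are at most $9m^{-4/5}$. Therefore

$$\|M_{JJ}\|_F^2\le j,\qquad\det\Pi_{JJ}\ge1-9jm^{-4/5}\ge\tfrac12 .$$

Lemma 2.3 bounds the second moment of the density of the $J$-block by $2^{j+1}e^{j/4}\le6^j$.

The $J$-marginal of $\nu_K$ has density $\mathbb E[\Lambda_K\mid A_{JJ}]$, which is dominated by a mixture of these densities. By Jensen's inequality its second moment is also at most $6^j$. The same holds for $K'$. The matrices $A_{KK}$ and $A_{K'K'}$ are independent given $A_{JJ}$, so the Cauchy–Schwarz inequality gives $\mathbb E\Lambda_K\Lambda_{K'}\le6^j$.

Now suppose that $j>m^{3/4}$. By (15),

$$\mathbb E\Lambda_K\Lambda_{K'}\le2^j\,\frac{\mathbb P(\mathcal E_I\cap\mathcal E_{I'})}{\mathbb P(\mathcal E_I)^2}.$$

Let $\pi_k$ be the probability that $k$ specified coordinates of $w_I$ lie within $m^{-4}$ of $-\theta$. Their joint density varies by a factor $1+o(1)$ on this cube. Hence, uniformly in $0\le k\le m$,

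$$\pi_k=(1+o(1))(\sqrt\pi\,m^4)^{-k}\Big(1+\frac km\Big)^{-1/2}\exp\Big(-\frac{\theta^2km}{4(m+k)}\Big).$$

Put $i=|I\cap I'|\le j$. The rows of $A$ indexed by $I'\setminus I$ are independent of $A_{II}$. Thus

$$\frac{\mathbb P(\mathcal E_I\cap\mathcal E_{I'})}{\mathbb P(\mathcal E_I)^2}\le\frac{\pi_{m-i}}{\pi_m}\le2(\sqrt\pi\,m^4)^i\exp\Big(\frac{\theta^2mi}{8(2m-i)}\Big)\le(4m^4e^{\theta^2/8})^j .$$

This proves (16).

*Step 6: the second moment argument.* Let $\Xi$ be the average, over all candidates $K$, of $\Lambda_K\mathbf 1\{\text{(iv) holds for }K\}$.

Condition on a value of $A_{KK}$ with $\Lambda_K>0$. For $j\notin K$, the variable $A_{jI}z$ has law $N(0,2\|z\|^2)$, and $\|z\|=(1+o(1))\rho$ by (14). So (iv) fails with conditional probability at most

$$\sum_j\exp\Big(-\frac{(c_j-1/n)^2}{4\|z\|^2}\Big)\le\sum_j\omega_j^{7/4}=o(1).$$

Therefore $\mathbb E\Xi=1-o(1)$.

Two independent uniform candidates share exactly $j$ indices with probability at most $(4m^2/|\mathcal P|)^j$. By (11) and (16),

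$$\mathbb E\Xi^2\le1+\sum_{j\ge1}(32/m)^j=1+o(1).$$

It follows that $\mathbb P(\Xi>0)\ge(\mathbb E\Xi)^2/\mathbb E\Xi^2=1-o(1)$. When $\Xi>0$, some candidate satisfies (i)–(iv). □

### 3.4 Length analysis

We can now prove the lower bound.

**Theorem 3.5** *Assume (2) and let $A\sim\mathrm{GOE}(n)$. With probability $1-o(1)$, the following statements hold simultaneously for all parameters satisfying (4).*

*(i) For every continuous implementation of Algorithm 1, there is a nonempty open set of starting points in $\Omega$ for which*

$$\operatorname{len}(\{x^k\})>\exp(n^a). \tag{17}$$

*(ii) Suppose that $\sigma\ge1/n$ and that $\{\beta_k\}$ is prescribed, with $\beta_1=0$. Then there is $\bar x\in\Omega$ such that every $x^0\in\Omega$ with $\|x^0-\bar x\|\le n^{-21}$ starts some run satisfying (17). All steps of this run after the first are exact.*

*Proof* Let $N$ be the largest even integer with $s=2N+2\le m^{1/5}$. Put $\varepsilon=n^{-9}$ and $\Psi=\Phi+\varepsilon p_0$. Apply Theorem 3.4 with

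$$Q^*=n^{-2}\nabla^2\Psi,\qquad h^*=n^{-7}\nabla\Psi(0).$$

Fix $A,S,I$ satisfying its conclusions. The rest of the proof is deterministic.

*Step 1: local coordinates.* Let $T$ be the complement of $S\cup I$, and let $\hat z$ be $z$ extended by zero. Put $\mathcal B=\{x\in\Omega:\|x-\hat z\|\le n^{-3}\}$, and define

$$v=n^5x_S,\qquad\zeta=x_I-z-Xx_S,$$

$$\tilde\Psi(v)=\Psi(0)+\tfrac12n^2v^TQv+n^7h^Tv,\qquad\tilde F(x)=\Psi(0)+n^{12}(F(x)-F(\hat z)).$$

On $\mathcal B$ we have $\|v\|\le n^2$. Theorem 3.4(iii) therefore gives

$$|\tilde\Psi(v)-\Psi(v)|+\|\nabla\tilde\Psi(v)-\nabla\Psi(v)\|\le4n^{10-s}\le2^{-s}\varepsilon. \tag{18}$$

When $x_T=0$,

$$\nabla_SF(x)=n^{-7}\nabla\tilde\Psi(v)+A_{SI}\zeta,\qquad\nabla_IF(x)=A_{II}\zeta. \tag{19}$$

For $x\in\mathcal B$ and $j\in T$, Theorem 3.4(iv) gives $\nabla_jF(x)\ge n^{-1}-n^{-2}>x_j$. Setting $x_T$ to zero thus does not increase $F$. Hence, on $\mathcal B$,

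$$\tilde F(x)\ge\tilde\Psi(v)+\tfrac12n^{12}\zeta^TA_{II}\zeta, \tag{20}$$

with equality when $x_T=0$.

Let $x\in\mathcal B$ satisfy $\operatorname{res}(x)<1/(2n)$. The $T$-part of the residual vector is $x_T$. The coordinates in $I$ are at distance at least $1/(2n)$ from their bounds, so the $I$-part is $\nabla_IF(x)=A_{II}\zeta+A_{IT}x_T$. Therefore

$$\|x_T\|\le\operatorname{res}(x),\qquad\|\zeta\|\le n(n+1)\operatorname{res}(x). \tag{21}$$

Let $E^-$ be the negative spectral subspace of $A_{II}$. It is nonzero, because $z^TA_{II}z=-c_I^Tz<0$. Let $\zeta^-$ be the orthogonal projection of $\zeta$ onto $E^-$. By (18), (20) and $\Psi\ge0$,

$$x\in\mathcal B\text{ and }\zeta^-=0\quad\Longrightarrow\quad\tilde F(x)\ge-\varepsilon. \tag{22}$$

*Step 2: confinement.* Put $R=3n^{-10}$. For $\zeta^0\in E^-$ with $\|\zeta^0\|\le R$, start the algorithm at the point with

$$v=v^\circ,\qquad\zeta=\zeta^0,\qquad x_T=0 .$$

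This point lies in $\Omega$, at distance less than $n^{-3}$ from $\hat z$, and $\tilde F(x^0)\le2\varepsilon$. Since $v^\circ$ minimizes $\Phi$ over the orthant, (18) and (19) give

$$\operatorname{res}(x^0)\le2n^{-7}\varepsilon+nR\le2nR .$$

We claim that

$$V(t)\le R^2\quad\Longrightarrow\quad x(t)\in\mathcal B\text{ and }v(t)\in\mathcal V. \tag{23}$$

Indeed, when $V(t)\le R^2$, (7) gives $\operatorname{res}(x(t))\le9nR$. As long as the path lies in $\mathcal B$, (21) then gives $\|x_T\|\le27n^{-9}$ and $\|\zeta\|\le30n^{-7}$. By (5), (18) and (20),

$$\Phi(v)\le\Psi(v)\le3\varepsilon+\tfrac12n^{13}\|\zeta\|^2\le3\varepsilon+450/n\le10^{-4}.$$

So $v\in\mathcal V$, and Lemma 3.3(i) yields

$$\|x(t)-\hat z\|\le2\sqrt s\,(1+n)n^{-5}+30n^{-7}+27n^{-9}<n^{-3}.$$

The path cannot reach the sphere of radius $n^{-3}$ about $\hat z$ while $V(t)\le R^2$. This proves (23).

*Step 3: shooting.* For $\bar t\ge0$, let $\tau$ be the smaller of $\bar t$ and the first time at which $V=R^2$. Define

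$$\mathcal H(\bar t,\zeta^0)=\zeta^-(x(\tau))\in E^-.$$

This map is continuous. To see this, take a convergent sequence of arguments, and let $\tau'$ be a cluster point of the corresponding stopping times. The functions $x(t)$ and $V(t)$ are jointly continuous in $(t,\zeta^0)$. The limiting run therefore satisfies

$$V(\tau')=\min\{V(\bar t),R^2\}=V(\tau).$$

The path is constant on every interval on which $V$ is constant, so $x(\tau')=x(\tau)$.

The map $\mathcal H(0,\cdot)$ is the identity. If $\|\zeta^0\|=R$, then $\|A_{II}^{-1}\|\le n$ gives

$$\tilde F(x(\tau))\le\tilde F(x^0)\le2\varepsilon-\tfrac12n^{11}R^2<-\varepsilon .$$

By (22) and (23), $\mathcal H(\bar t,\cdot)$ has no zero on this sphere. Homotopy invariance of the Brouwer degree shows that it has a zero in the ball, for every $\bar t$.

At such a zero, $V(\tau)=R^2$ is impossible: (5) would give $\tilde F(x(\tau))\le-7\varepsilon$, contrary to (22). Hence $V(\bar t)<R^2$ there. The subsets $\{\zeta^0:V(\bar t)\le R^2\}$ of the ball are thus nonempty, compact and nested. A point of their intersection gives a run with

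$$\sum_{k\ge1}\|\Delta_k\|^2\le R^2. \tag{24}$$

*Step 4: the run is long.* By (23), the whole path of this run lies in $\mathcal B$, and $v(t)\in\mathcal V$ for all $t$. Let $x^*$ be a cluster point of the iterates. By (6) and (24), it is stationary. By (21), it has $x_T=0$ and $\zeta=0$.

By (18) and (19), its coordinate $v^*$ satisfies the hypotheses of Lemma 3.3(iii) with $g=\nabla\tilde\Psi(v^*)$. So $p_0=0$ at $v^*$. Since $v^*\in\mathcal V$, this gives $u_0=-q_0\le-0.98$.

Some iterate $x^k$ therefore has $u_0\le-\frac12$. Lemma 3.3(ii) gives

$$\sum_{i=1}^k\|\Delta_i\|\ge\tfrac13n^{-5}2^{N/2}>2\exp(n^a), \tag{25}$$

because $N\sim\frac12n^{\kappa^2/720}$. This finite sum is continuous in $x^0$, which proves (i).

*Step 5: proof of (ii).* Apply the construction to exact steps, call the resulting run $\{\bar x^k\}$, and put $\bar x=\bar x^0$. By (24), the coordinates in $I$ and the coordinate corresponding to $p_0$ stay strictly between their bounds in the first step. On these coordinates, $\bar x^1-\bar x=-\nabla F(\bar x)/L$.

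By (19),

$$n^{-7}\nabla\tilde\Psi(v^\circ)=\nabla_SF(\bar x)+X^T\nabla_IF(\bar x).$$

The $p_0$-component of the left side is at least $\frac12n^{-16}$. Hence $\|\bar x^1-\bar x\|\ge\frac14n^{-18}$.

Now let $\|x^0-\bar x\|\le n^{-21}$, and take

$$x^1=\bar x^1,\qquad d^1=(L\,\mathrm{Id}-A)(\bar x-x^0).$$

The inclusion in Step 2 of Algorithm 1 holds. Moreover, $\|d^1\|\le2n^{-20}\le\|x^1-x^0\|/(2n)$, so (3) holds. Since $\beta_1=0$, exact steps from here on reproduce $\bar x^2,\bar x^3,\dots$. Now (17) follows from (25). □

## 4 Application to the test problem

The probability estimate in Theorem 3.5 is uniform in $b$. It therefore applies, by conditioning, to a random $b$ that is independent of $A$.

**Corollary 4.1** *Let $A=D+D^T$ be as in (1). The conclusions of Theorem 3.5 hold with probability tending to one in each of the following cases.*

*(i) $\lambda=1$, and $b$ is independent of $A$ with $\|b\|_\infty\le1-\kappa$. For $b=0$, one may take $a=1/800$.*

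*(ii) $b$ is standard Gaussian and independent of $A$, $\kappa\in(0,1)$, and*

$$(1-\kappa)^{-1}\sqrt{2\log n}\le\lambda\le n^a .$$

*Proof* Condition on $b$. In case (ii), use $\mathbb P(\|b\|_\infty>\sqrt{2\log n})\to0$. □

**Remark 4.2** Some upper bound on $\lambda$ is necessary. Suppose that $\|b\|_\infty\le(1-\kappa)\lambda$ and $\kappa\lambda\ge\|A\|+1$, a threshold of order $\sqrt n$. On $\Omega$ we then have $F\ge0$ and $\langle\nabla F(x),x\rangle\ge\|x\|_1$. Hence $\operatorname{dist}(0,\nabla F(x)+\mathcal N(x))\ge1$ for $x\ne0$. By (5) and (6), at most $50n^3F(x^0)$ of the iterates $x^1,x^2,\dots$ are nonzero. Under (4), every run therefore has length polynomial in $n$ and $\lambda$.

**Remark 4.3** Theorem 3.5 does not conflict with the moderate iteration counts reported in [1]. Our bound is asymptotic, its exponent is small, and its starting points are selected after $A$ is known. The open set in part (i) may be extremely small. In addition, the experiment stops as soon as a step is shorter than a tolerance $\epsilon$. By (5), the distance traveled before that step is at most $n(F(x^0)-\min_\Omega F)/\epsilon$. Our result concerns the infinite sequence, which is the object of the finite length theorem in [1].

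## 5 Conclusions

Under assumptions (2) and (4), a Gaussian Hessian does not make the trajectories of the inexact proximal gradient algorithm with extrapolation uniformly short. With high probability, every continuous implementation has trajectories longer than $\exp(n^a)$. Thus, even for this random matrix, the finite length theorem admits no polynomial bound that is uniform in the starting point. The cause is that the random problem contains, as a Schur complement, an accurate scaled copy of any prescribed small quadratic function.

Three questions remain open: the best exponent, the length from a random starting point, and the case of $\lambda=1$ with a standard Gaussian $b$. In the last case $c$ has negative entries, so the sparse stationary points used in our proof are unavailable.
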